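# Uniqueness of the split graph spectral gap among hereditary classes of large entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassler and Zia found that the adjacency matrix of a split graph has at most one eigenvalue between $-1$ and $0$. We show that this gap cannot be moved, widened or emptied in any hereditary class of large entropy. Fix an open interval $I$ and an integer $k\ge0$, and count the graphs on $n$ labelled vertices in which every induced subgraph has at most $k$ eigenvalues in $I$. The count is $2^{(1/4+o(1))n^2}$ if $I\subseteq(-1,0)$ and $k\ge1$. In every other case it is at most $2^{n^{1+o(1)}}$. For $k=1$ and any $I\subseteq(-1,0)$, however short, almost all of these graphs are split.

## 1. Introduction

The eigenvalues of a large symmetric matrix with i.i.d. entries of finite variance fill an interval, following Wigner's semicircle law [1]. Adjacency matrices of dense random graphs do the same, apart from an outlier [2]. A hole in the bulk of a graph spectrum is therefore a sign of structure.

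Spectral graph theory offers several families with such holes. Threshold graphs have no eigenvalue in $(-1,0)$ [3], and none except $-1$ and $0$ in a slightly larger interval [4]. Chain graphs have none in $(0,1/2)$ [5]. Cographs, which are built from single vertices by disjoint unions and complete joins, also avoid $(-1,0)$ [6,7]. Ghorbani [7] showed that they are exactly the graphs whose induced subgraphs all avoid this interval. Fürer et al. [8] constructed graphs of bounded clique-width with boundedly many eigenvalues there. Each of these families has only $2^{O(n\log n)}$ members on $n$ labelled vertices.

Bassler and Zia [9] met a gap of another kind in a network of extreme introverts and extroverts. The network is a *split graph*: an independent set and a clique, with arbitrary cross-links. If $u$ is the indicator vector of the clique, the adjacency matrix is

$$A=A_0+uu^T,\qquad A_0=\begin{pmatrix}0&X\\X^T&-1\end{pmatrix}.$$

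Here and below, scalars stand for multiples of the identity. Since $(A_0+\frac12)^2=\frac14+XX^T\oplus X^TX$, the matrix $A_0$ has no eigenvalue in $(-1,0)$. By interlacing, $A$ has at most one. This holds for every $X$ of every shape, so the gap survives about $n^2/4$ bits of disorder and the removal of any set of vertices.

How far can this be improved? One might hope for a comparably large class with a wider gap, a gap elsewhere, or no eigenvalue inside. To make the question precise, call a class $\mathcal C$ of graphs *hereditary* if it is closed under isomorphism and induced subgraphs. Its *entropy* $S_n(\mathcal C)$ is the base-2 logarithm of the number of its members on $\{1,\dots,n\}$. Let $\mathcal G(I,k)$ consist of the graphs in which every induced subgraph has at most $k$ eigenvalues in $I$, counted with multiplicity. This is the largest hereditary class with the prescribed gap. Heredity excludes gaps that depend on the proportions of the parts, such as the Marchenko–Pastur gap of an unbalanced random bipartite graph.

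Our main result is the following.

**Theorem 1.** *Fix a nonempty open interval $I$ and an integer $k\ge0$, and let $n\to\infty$.*

*(a) If $k=0$ or $I\not\subseteq(-1,0)$, then $S_n(\mathcal G(I,k))\le n^{1+o(1)}$.*

*(b) If $k\ge1$ and $I\subseteq(-1,0)$, then $S_n(\mathcal G(I,k))=(\frac14+o(1))n^2$.*

*(c) If $I\subseteq(-1,0)$, the proportion of split graphs among the members of $\mathcal G(I,1)$ on $\{1,\dots,n\}$ tends to one.*

The exponent $1$ in (a) is optimal whenever $I$ avoids $0$ and $\pm1$. Indeed, $\mathcal G(I,k)$ then contains all matchings, whose entropy has order $n\log n$.

Part (a) follows from a statement about arbitrary hereditary classes. Call $z$ a *flat eigenvalue* of a family of graphs if it occurs in the family with arbitrarily large multiplicity.

**Theorem 2.** *Let $\mathcal C$ be hereditary, with $S_n(\mathcal C)\ge n^{1+\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$. Then the eigenvalues of its members are dense in $\mathbb R$, and its flat eigenvalues are dense in $\mathbb R\setminus[-1,0]$.*

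*If the flat eigenvalues are not dense in $\mathbb R$, then $\mathcal C$ contains all split graphs whose cross-links form a forest with components of radius at most two, or all those whose missing cross-links do.*

The general enumeration theorems of Alekseev [10], Bollobás and Thomason [11], and Alon, Balogh, Bollobás and Morris [12] give (b) once suitable forbidden graphs are found. For (a), they give only $n^{2-\delta}$, with $\delta>0$ depending on $I$ and $k$. Most of our work goes into lowering this exponent to $1$. Part (c) is a spectral counterpart of the theorem of Prömel and Steger that almost all graphs without an induced four-cycle are split [13]. We obtain it from a criterion of Norin and Yuditsky [14], which extends work of Balogh and Butterfield [15].

To prove Theorem 2 we find induced subgraphs that no class of large entropy can avoid. The closest results of this type known to us are those of Atminas on star forests [16] and of Dreier, Mählmann and Toruńczyk on flipped patterns [17]. Induced trees in sparse expanding graphs were found by Chudnovsky, Scott, Seymour and Spirkl [18]. We borrow three standard tools: counting and duality for margins [19,20], hypercontractivity of Markov operators [21], and dependent random choice [22].

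We start with the spectra of two specific families of graphs. We then show that every hereditary class of large entropy contains one of them, and deduce Theorem 1. Some open questions follow, and the Appendix proves two auxiliary lemmas.

## 2. Results

### 2.1 Spectra of specific graphs

A *typed graph* is a graph in which each vertex $v$ has a type $\tau(v)\in\{1,2\}$. We write $v_a$ for a single vertex of type $a$. Types are ignored when we say that a class contains a typed graph.

A *pattern* is a matrix $M\in\{0,1\}^{2\times2}$. The *join* $H\star_MH'$ is obtained from the disjoint union of two typed graphs by linking $v\in H$ to $w\in H'$ exactly when $M_{\tau(v)\tau(w)}=1$. Note that $H\star_{M^T}H'=H'\star_MH$.

Let $K$ be a symmetric pattern. The *flip* $F^K$ of a typed graph $F$ is obtained by reversing the adjacency of all distinct $v,w$ with $K_{\tau(v)\tau(w)}=1$. A *shallow forest* is a typed forest whose components have radius at most two and whose edges all connect different types. The four *seeds* are $v_1$, $v_2$, and the two graphs with one vertex of each type. Our two families are:

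- $\mathcal F(K)$, the flips $F^K$ of all shallow forests.
- $\mathcal J(K,M)$, the graphs built from seeds by $\star_K$ and $\star_M$. Here the diagonals of $K$ and $M$ are required to differ in exactly one entry.

**Proposition 3.** *The flat eigenvalues of $\mathcal J(K,M)$ are dense in $\mathbb R$, as are those of $\mathcal F(K)$ when $K_{11}=K_{22}$. When $K_{11}\ne K_{22}$, the flat eigenvalues of $\mathcal F(K)$ are dense in $\mathbb R\setminus[-1,0]$, and its eigenvalues are dense in $\mathbb R$.*

We first collect four tools.

*Test vectors.* Let $z_1,\dots,z_r$ be fixed points of an open interval $I$. Suppose that, along a sequence of symmetric matrices $A$, there are vectors $\psi_1,\dots,\psi_r$ whose Gram matrix tends to the identity and which satisfy $\|(A-z_i)\psi_i\|\to0$. Then $A$ eventually has at least $r$ eigenvalues in $I$. This is the min-max principle for $(A-z)^2$, where $z$ is the midpoint of the range of the $z_i$.

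*Complements.* Suppose $G$ has $r$ eigenvalues in $I$. Add $c$ isolated vertices and take the complement. For large $c$, the result has at least $r$ eigenvalues in $-1-I$. To see this, extend each of $r$ orthonormal eigenvectors $\psi$ by the value $-c^{-1}\sum_v\psi_v$ on the new vertices. The added part has norm $O(c^{-1/2})$. The extension has sum zero, so the complement acts on it as $-1-A$. The extensions are therefore test vectors.

*Coronas.* A corona is a clique on $m$ vertices with $d$ leaves attached to each vertex. The roots of $z^2-(m-1)z-d$ are among its eigenvalues. For $\lambda\in(-1,0)$ and $d=\lfloor-\lambda m\rfloor$, the negative root tends to $\lambda$ as $m\to\infty$.

*Hubs.* Fix a symmetric pattern $K$. For a typed graph $H$ with adjacency matrix $A$, define

$$(B_H)_{vw}=A_{vw}-K_{\tau(v)\tau(w)},$$

including the diagonal. Then $B_{H\star_KH'}=B_H\oplus B_{H'}$. Suppose $B_H\psi=z\psi$, and join $m$ copies of $H$ by $\star_K$. A vector $(c_1\psi,\dots,c_m\psi)$ with $\sum c_i=0$ has sum zero on each type, so $A$ and $B$ act on it in the same way. Hence $z$ is an adjacency eigenvalue of multiplicity at least $m-1$. This is the familiar degeneracy of repeated motifs [23].

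To position $z$, we attach many branches to one vertex, as is done for trees in [24]. Join $m_0$ copies of $H_0$ and $m_1$ copies of $H_1$ by $\star_K$. Add a vertex of type $a$, the *hub*, whose $B$-entry with every other vertex of type $b$ equals $\eta_b$. Let $\lambda$ be transcendental, so that the following inverses exist, and set

$$x_i=(\eta_{\tau(v)})_{v\in H_i},\qquad h_i=x_i^T(\lambda-B_{H_i})^{-1}x_i .$$

Let $\psi$ equal $1$ on the hub and $(\lambda-B_{H_i})^{-1}x_i$ on each copy of $H_i$. Then $(B-\lambda)\psi$ vanishes except at the hub, where it equals $m_0h_0+m_1h_1-K_{aa}-\lambda$. Suppose that

$$h_0h_1<0. \tag{1}$$

With $m_1=\lfloor m_0|h_0/h_1|\rfloor$ and $m_0\to\infty$, this residual stays bounded while $\|\psi\|\to\infty$. Thus $\lambda$ is a limit of flat eigenvalues of any family that contains all $\star_K$-joins of these hub graphs.

*Proof of Proposition 3.* Let $\lambda$ be transcendental and put $s_a=\lambda+K_{aa}$. Consider a hub with $\eta=(\pm1,0)$. Take $H_0=v_1$, and let $H_1$ be the flip of a star with centre of type 1 and $d$ leaves of type 2. Then

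$$h_0=\frac1{s_1},\qquad h_1=\frac{s_2}{s_1s_2-d},\qquad\text{so (1) holds if }0<s_1s_2<d. \tag{2}$$

In $\mathcal F(K)$ this construction is available for every $d$, with a hub of type 2. The condition $s_1s_2>0$ always holds if $K_{11}=K_{22}$, and holds outside $[-1,0]$ otherwise.

Suppose $K_{11}\ne K_{22}$. If $K_{12}=0$, then $\mathcal F(K)$ contains all coronas. If $K_{12}=1$, it contains the complements of all coronas with isolated vertices added. In either case its eigenvalues are also dense in $(-1,0)$.

For $\mathcal J(K,M)$, name the types so that $M_{11}\ne K_{11}$ and $M_{22}=K_{22}$. Using only vertices of type 1, we obtain all cographs. For $\lambda>0$, apply the hub construction to cographs, with the zero pattern and a hub linked to every other vertex. A single vertex has $h_0=1/\lambda>0$. A clique of size $d>\lambda+1$ has $h_1=d/(\lambda+1-d)<0$. So the flat eigenvalues of cographs are dense in $(0,\infty)$. Complementation preserves cographs and takes an eigenvalue $z$ of multiplicity $m$ to $-1-z$, with multiplicity at least $m-1$. This covers $(-\infty,-1)$.

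It remains to treat $\lambda\in(-1,0)$. Here $0<s_1s_2<1$ if $K_{11}=K_{22}$, and $s_1s_2<0$ otherwise. After transposing $M$ if necessary, one of three cases holds.

1. $M_{12}=M_{21}=K_{12}$. Both patterns are symmetric, so we may exchange them if necessary to have $K_{11}=K_{22}$. The operation $H\mapsto v_1\star_MH$ adds a hub with $\eta=(\pm1,0)$. Apply (2) with $d=1$, for which $H_1$ is a seed.
2. $M_{12}\ne K_{12}$ and $K_{11}=K_{22}$. The operation $H\mapsto H\star_Mv_2$ adds a hub with $\eta=(\pm1,0)$. Again apply (2) with $d=1$.
3. $M_{12}\ne K_{12}$ and $K_{11}\ne K_{22}$. The operation $H\mapsto v_1\star_MH$ adds a hub with $\eta=(\pm1,\pm1)$. Taking $H_0=v_1$ and $H_1=v_2$ gives $h_0h_1=1/(s_1s_2)<0$. ∎

### 2.2 Classes with large entropy (unavoidable subgraphs)

We now pass from specific graphs to arbitrary classes. Theorem 2 is immediate from Proposition 3 and the following result.

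**Proposition 4.** *Let $\mathcal C$ be hereditary, with $S_n(\mathcal C)\ge n^{1+\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$. Then $\mathcal C$ contains a family $\mathcal F(K)$ or a family $\mathcal J(K,M)$.*

The entropy assumption provides graphs that look random on a weighted set of vertex pairs. We draw two such pairs independently and record the pattern of links between them. If several patterns are reasonably likely, we can perform the corresponding joins. If only one is, a random walk finds flipped trees.

For a graph with adjacency matrix $A$, put $Y_{ij}=2A_{ij}-1$. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. The next lemma is proved in Section 4.1.

**Lemma 5.** *Let $n\ge2$ and $0<\gamma<1$. For all but at most $2^{2n\lceil10\gamma^{-2}\ln n\rceil}$ graphs on $\{1,\dots,n\}$, there is an entrywise nonnegative matrix $W$ with zero diagonal such that $\|W\circ Y\|\le1$ and $\|W\|\ge1/\gamma$.*

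Take $\gamma=n^{-\varepsilon/3}$, noting that necessarily $\varepsilon<1$. For infinitely many $n$, we can fix a graph $G_n\in\mathcal C$ with such a matrix $W$. Define $p\in(1,2)$ by $2/p-1=\varepsilon/6$. For disjoint vertex sets $V_1,V_2$ of $G_n$, let

$$\Lambda(V_1,V_2)=\max\Big\{\sum_{x\in V_1,\,y\in V_2}f_xW_{xy}g_y:\ f,g\ge0,\ \sum f_x^p\le1,\ \sum g_y^p\le1\Big\}.$$

A *source* is a choice of $(V_1,V_2)$ for infinitely many $n$ such that $\Lambda(V_1,V_2)\ge n^c$ for some $c>0$ and all large chosen $n$. Vertices in $V_a$ have type $a$. A *subsource* is a source obtained by passing to a subsequence and to subsets of $V_1,V_2$.

Sources exist. Take nonnegative Euclidean unit vectors $f,g$ with $f^TWg=\|W\|$. Their $\ell^p$ norms are at most $n^{1/p-1/2}$. A random bipartition retains each term of $f^TWg$ with probability $1/4$. Hence some bipartition has $\Lambda\ge n^{\varepsilon/6}/4$.

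**A random pair.** Given a source, write $\Lambda=\Lambda(V_1,V_2)$, choose maximizers $f,g$, and set

$$\mu(x,y)=f_xW_{xy}g_y/\Lambda .$$

This is a probability measure on $V_1\times V_2$. Equality in Hölder's inequality gives $\sum_yW_{xy}g_y=\Lambda f_x^{p-1}$, and similarly on the other side. The marginals of $\mu$ are therefore $\nu_1(x)=f_x^p$ and $\nu_2(y)=g_y^p$. We use three properties:

$$\Lambda(V_1',V_2')\ge\Lambda\,\mu(V_1'\times V_2')\qquad(V_a'\subseteq V_a), \tag{3}$$

$$|\mathbb E_\mu Y_{xy}|\le1/\Lambda,\qquad\nu_a(v)\le1/\Lambda, \tag{4}$$

$$\mathbb E_\mu\,\phi(x)\psi(y)\le\|\phi\|_{L^p(\nu_1)}\|\psi\|_{L^p(\nu_2)}\qquad(\phi,\psi\ge0). \tag{5}$$

For (3), restrict $f$ and $g$. For (4), note that $f,g$ have Euclidean norm at most 1 and that $\|W\circ Y\|\le1$. The latter also bounds the Euclidean norm of every row and column of $W$ by 1. For (5), compare the maximizers with $f\phi$ and $g\psi$.

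**Likely patterns.** Call a sequence in $[0,1]$ *thick* if it equals $n^{-o(1)}$, and *thin* if it is eventually at most $n^{-\kappa}$ for some $\kappa>0$. Every sequence in $[0,1]$ has a thick or a thin subsequence.

Draw $e=(x_1,x_2)$ and $e'=(x_1',x_2')$ independently from $\mu$, and form the random pattern $N_{ab}=A_{x_ax_b'}$. Pass to a subsequence on which each of the sixteen probabilities $\mathbb P(N=M)$ is thick or thin. Let $\mathcal M$ be the set of patterns with thick probability. It is closed under transposition.

**Lemma 6.** *The set $\mathcal M$ contains a symmetric pattern $K$. If its members do not all have the same diagonal, it contains a pattern whose diagonal differs from that of $K$ in exactly one entry.*

*Proof.* Let $\Phi$ be an event determined by one specified end of $e$ and one specified end of $e'$. Let $\Psi$ be determined by the other two ends. Applying (5) to $e$ and then to $e'$ gives

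$$\mathbb P(\Phi\cap\Psi)\le\big(\mathbb P(\Phi)\,\mathbb P(\Psi)\big)^{1/p}. \tag{6}$$

The entries $N_{12}$ and $N_{21}$ have the same mean $\theta$. By (6),

$$\mathbb P(N_{12}\ne N_{21})\le2\big(\theta(1-\theta)\big)^{1/p}\le2^{1-2/p}<1 .$$

This proves the first claim.

Suppose the second claim fails. Then $\mathcal M$ exhibits exactly two diagonals, which differ in both entries. So $N_{11}$ takes each value with thick probability, and $N_{11}$ and $N_{22}$ determine each other outside an event of thin probability. Let $\Phi$ be the less likely of the events $N_{11}=0$ and $N_{11}=1$, and let $\Psi$ be the corresponding event for $N_{22}$. Now $\theta=\mathbb P(\Phi)$ is thick, so (6) gives $\theta\le(1+o(1))\theta^{2/p}$. This contradicts $\theta\le1/2$. ∎

**Joins.** A typed graph *occurs* in a source if it is an induced subgraph of $G_n[V_1\cup V_2]$, with the correct types, for infinitely many $n$. Fix $L\ge2$. Choose a source in which as few typed graphs with at most $L$ vertices occur as possible. Each of these graphs then occurs in every subsource. By (4), all four seeds occur. Define $\mu$ and $\mathcal M$ for this source.

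**Lemma 7.** *If $H$ and $H'$ occur in this source, have at most $L$ vertices together, and $M\in\mathcal M$, then $H\star_MH'$ occurs.*

*Proof.* Let $\Lambda\ge n^c$ and $\theta=\mathbb P(N=M)$. For $e'=(x_1',x_2')$, put

$$\Omega(e')=\{v\in V_1\cup V_2:\ A_{vx_b'}=M_{\tau(v)b}\text{ for }b=1,2\}.$$

Thus $N=M$ exactly when both ends of $e$ lie in $\Omega(e')$.

Let $\Omega$ be the intersection of $t=\lceil2(L+1)/c\rceil$ independent copies of $\Omega(e')$, and put $\Omega_a=\Omega\cap V_a$. Jensen's inequality gives $\mathbb E\,\mu(\Omega_1\times\Omega_2)\ge\theta^t$. Call a nonempty set $Z$ of at most $L$ vertices *bad* if

$$\mu\{e':Z\subseteq\Omega(e')\}<n^{-c/2}.$$

The probability that $\Omega$ contains a bad set is at most $n^Ln^{-ct/2}\le1/n$. We can therefore fix $\Omega$ with no bad subset and with $\mu(\Omega_1\times\Omega_2)\ge\theta^t-1/n$, which is thick.

By (3), $(\Omega_1,\Omega_2)$ is a subsource. So for infinitely many $n$ it contains a copy of $H$, on a set $Z$. For these $n$, let

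$$V_b'=\{w\in V_b\setminus Z:\ A_{vw}=M_{\tau(v)b}\text{ for all }v\in Z\}.$$

Since $Z$ is not bad, (4) gives $\mu(V_1'\times V_2')\ge n^{-c/2}-L/\Lambda$. By (3), $\Lambda(V_1',V_2')\ge n^{c/2}-L$. This is again a subsource, so $H'$ occurs in it. The two copies together induce $H\star_MH'$. ∎

**Trees.** The remaining possibility is that only one pattern is likely.

**Lemma 8.** *If $\mathcal M=\{K\}$ for some source, then $\mathcal C$ contains $\mathcal F(K')$ for some symmetric pattern $K'$.*

*Proof.* Call two distinct vertices $v,w$ *deviant* if $A_{vw}\ne K_{\tau(v)\tau(w)}$. Write $v\approx w$ if they are deviant or equal. By the assumption and (4), there is $\kappa>0$ such that independent samples $v\sim\nu_a$ and $w\sim\nu_b$ satisfy

$$\mathbb P(v\approx w)\le n^{-\kappa} \tag{7}$$

for all $a,b$ and all large $n$.

Start a walk $y_0,y_1,\dots$ from $\nu=(\nu_1+\nu_2)/2$. At each step, draw a pair from $\mu$ conditioned to contain the current vertex, and move to its other end. The walk is stationary and reversible, and it alternates between the types. Put $r_j=\mathbb P(y_0\approx y_j)$. By (4), $r_1\to1/2$.

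We claim that $r_j$ is thin for every sufficiently large fixed $j$. Let $T$ be the transition operator, and take norms with respect to $\nu_1$ or $\nu_2$ as appropriate. By duality, (5) gives $\|T\phi\|_{p/(p-1)}\le\|\phi\|_p$ for $\phi\ge0$. Apply this to $\phi^s$, and use $(T\phi)^s\le T(\phi^s)$ for $s\ge1$. We obtain $\|T\phi\|_{q/(p-1)}\le\|\phi\|_q$ for every $q\ge p$. Hence

$$\|T^j\phi\|_{q_j}\le\|\phi\|_2,\qquad q_j=2(p-1)^{-j}.$$

For $v$ in the support of $\nu_a$, let $\phi_v$ be the indicator of $\{w:w\approx v\}$ on the side reached after $j$ steps. Then $(T^j\phi_v)(v)\le\nu_a(v)^{-1/q_j}\|\phi_v\|_2$. By Cauchy–Schwarz, concavity and (7),

$$\sum_v\nu_a(v)(T^j\phi_v)(v)\le\Big(\sum_v\nu_a(v)^{1-2/q_j}\Big)^{1/2}\Big(\sum_v\nu_a(v)\|\phi_v\|_2^2\Big)^{1/2}\le n^{1/q_j-\kappa/2}.$$

The average of the left side over $a$ is $r_j$, and $q_j\to\infty$. This proves the claim.

After passing to a subsequence, there is thus a fixed $j\ge1$ such that $r_j$ is thick and $r_i$ is thin for every $i>j$. Jensen's inequality gives

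$$\mathbb P(y_0=y_j)^2\le\mathbb P(y_0=y_j=y_{2j})\le r_{2j}.$$

So the probability $\rho$ that $y_0,y_j$ are deviant is also thick.

Start with $U$ equal to the support of $\nu$. Repeatedly delete any vertex $v$ from which $j$ steps lead to a deviant partner of $v$ in $U$ with probability less than $\rho/4$. By reversibility, this deletion lowers the probability that $y_0,y_j$ are deviant and both in $U$ by at most $\nu(v)\rho/2$. The final set therefore has $\nu(U)\ge\rho/2$.

Now fix a rooted tree $F$ with $m$ edges. Place its root according to $\nu$, and place each child by an independent $j$-step walk from its parent. With probability at least $(\rho/2)(\rho/4)^m$, which is thick, every edge is mapped to a deviant pair. By reversibility, two nodes at distance $d\ge2$ have images related by $\approx$ with probability $r_{dj}$, which is thin. Hence, for large $n$, some placement is injective and has exactly the edges of $F$ as its deviant pairs.

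If $j$ is odd, the types alternate. So $\mathcal C$ contains $F^K$ for one of the two proper typings of each tree $F$. Given a shallow forest, embed it as an induced subgraph of a properly typed tree, and connect two copies of that tree by an edge between corresponding nodes. Both proper typings of the resulting tree contain the given forest. Thus $\mathcal F(K)\subseteq\mathcal C$.

If $j$ is even, all nodes receive the same type, so $\mathcal C$ contains $F$ or its complement. Any two forests are induced subgraphs of a common tree. Hence $\mathcal C$ contains all forests or all their complements, and we take $K'$ to be the all-zero or the all-one pattern. ∎

*Proof of Proposition 4.* For each $L$, choose a source as in Lemma 7. If $|\mathcal M|=1$ for some $L$, apply Lemma 8.

Otherwise, the same set $\mathcal M$, with $|\mathcal M|>1$, arises for infinitely many $L$. By Lemma 7, $\mathcal C$ contains every graph built from seeds by joins with patterns in $\mathcal M$. Let $K\in\mathcal M$ be symmetric. If the diagonals in $\mathcal M$ vary, Lemma 6 gives $\mathcal J(K,M)\subseteq\mathcal C$ for some $M$.

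If they do not vary, some $M\in\mathcal M$ has $M_{12}\ne K_{12}$. The operations $H\mapsto v_1\star_MH$ and $H\mapsto H\star_Mv_2$ each add a vertex that deviates from $K$ exactly on the vertices of the opposite type. Together with $\star_K$, they build first all flipped stars, then all flipped trees of radius two, and finally all of $\mathcal F(K)$. ∎

### 2.3 Classes with a gap (entropy and typical members)

We can now prove Theorem 1.

*Part (a).* If the bound fails, Theorem 2 applies to $\mathcal G(I,k)$. Some member then has an eigenvalue in $I$, so $k\ge1$. Also, $I$ contains no flat eigenvalue, so it cannot meet $\mathbb R\setminus[-1,0]$. Since $I$ is open, $I\subseteq(-1,0)$.

*Part (b).* The *colouring number* $r$ of a hereditary class is the largest integer such that, for some $s$, the class contains all graphs that can be partitioned into $s$ cliques and $r-s$ independent sets. For $1\le r<\infty$, the Alekseev–Bollobás–Thomason theorem [10,11] states that $S_n=(1-1/r+o(1))n^2/2$.

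By Proposition 3, forests have flat eigenvalues in $I$, and so do their complements. So $\mathcal G(I,k)$ contains neither all bipartite graphs nor all their complements, and $r\le2$. It contains all split graphs, so $r=2$.

*Part (c).* Call a graph $H$ *reduced* for a class $\mathcal C$ of colouring number 2 if at least one of the following holds:

- $\mathcal C$ contains every graph that can be partitioned into an induced subgraph of $H$ and an independent set.
- $\mathcal C$ contains every graph that can be partitioned into an induced subgraph of $H$ and a clique.

Norin and Yuditsky [14, Corollary 2.18] prove the following for hereditary $\mathcal C$. *If every sufficiently large reduced graph is complete or edgeless, then almost every member of $\mathcal C$ lies in one of the classes of bipartite, co-bipartite or split graphs that is wholly contained in $\mathcal C$.*

For $\mathcal C=\mathcal G(I,1)$, only the split graphs are wholly contained. To check the hypothesis we use a lemma proved in Section 4.2.

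**Lemma 9.** *Let $I\subseteq(-1,0)$ be a nonempty open interval. For each of the following three kinds of graph, some graph with at least two eigenvalues in $I$ can be partitioned into an independent set and a graph of that kind: (i) an edgeless graph, (ii) a clique together with an isolated vertex, (iii) a clique with one edge removed.*

Let $m$ bound the orders of these three examples, and let $H$ be large and not complete. If $H$ has an independent set of size $m$, it contains the required graph of kind (i). Otherwise, Ramsey's theorem gives a maximal clique with at least $2m$ vertices. Take a vertex outside it. This vertex has $m$ non-neighbours in the clique, or else it has $m$ neighbours and at least one non-neighbour there. So $H$ contains the required graph of kind (ii) or (iii). In every case, $H$ fails the first condition for being reduced.

If $H$ is large and not edgeless, apply this argument to its complement and the interval $-1-I$. Add many isolated vertices to the resulting example and take the complement, as in Section 2.1. This shows that $H$ fails the second condition. Large reduced graphs are therefore complete or edgeless, and (c) follows. ∎

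## 3. Summary and outlook

The gap found in [9] is optimal in three respects. In a hereditary class with entropy at least $n^{1+\varepsilon}$, an open interval holding boundedly many eigenvalues must lie in $(-1,0)$. No open interval can be free of eigenvalues. Finally, if a single eigenvalue is allowed in a subinterval of $(-1,0)$, the class of split graphs can be enlarged only by a vanishing proportion.

Several questions remain open. Our argument passes to subsequences and gives no rate for the $o(1)$ in Theorem 1(a). Is the true bound $O(n\log n)$? For $k\ge2$, one can add an arbitrary vertex to a split graph without violating the gap, so the typical member of $\mathcal G(I,k)$ calls for a different description. One may also ask for the corresponding classification for Laplacian spectra, where the dependence of the diagonal on the degrees prevents a direct use of our hub construction.

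## 4. Appendix

### 4.1 Weights

We prove Lemma 5 by standard arguments about margins [19,20]. Say that a graph *has margin $\gamma$* if there are unit vectors $a_i,b_i$ with $Y_{ij}\langle a_i,b_j\rangle\ge\gamma$ for all $i\ne j$.

First we count such graphs. Choose $\ell=\lceil10\gamma^{-2}\ln n\rceil$ independent uniformly random hyperplanes through the origin. Record the side on which each of the $2n$ vectors lies. Two unit vectors $a,b$ lie on the same side with probability $\frac12+\frac1\pi\arcsin\langle a,b\rangle$ [25]. Each hyperplane thus predicts $Y_{ij}$ correctly with probability at least $\frac12+\gamma/\pi$.

By Hoeffding's inequality, the majority prediction fails with probability at most $e^{-2\ell\gamma^2/\pi^2}\le n^{-2}$. So some record of $2n\ell$ bits determines the whole graph, and at most $2^{2n\ell}$ graphs have margin $\gamma$.

Now suppose that a graph does not have margin $\gamma$. Consider positive semidefinite matrices $C$ of trace one, indexed by $1,\dots,n,1',\dots,n'$. Each satisfies

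$$\min_{i\ne j}Y_{ij}C_{ij'}<\gamma\max_vC_{vv},$$

since otherwise its normalized Gram vectors would give margin $\gamma$. By the minimax theorem, there are probability vectors $(\alpha_{ij})_{i\ne j}$ and $(\beta_v)$ such that, for all these $C$,

$$\sum_{i\ne j}\alpha_{ij}Y_{ij}C_{ij'}<\gamma\sum_v\beta_vC_{vv}.$$

Diagonal choices of $C$ show that every $\beta_v$ is positive. Set $W_{ii}=0$ and $W_{ij}=\alpha_{ij}/(2\gamma\sqrt{\beta_i\beta_{j'}})$. Rank-one choices of $C$ give $f^T(W\circ Y)g\le\frac12(\|f\|^2+\|g\|^2)$ for all $f,g$, so $\|W\circ Y\|\le1$.

Finally, take $f_i=\sqrt{\beta_i}$ and $g_j=\sqrt{\beta_{j'}}$. Then $f^TWg=1/(2\gamma)$ and $\|f\|\|g\|\le1/2$, so $\|W\|\ge1/\gamma$. ∎

### 4.2 Two eigenvalues in the gap

We prove Lemma 9. For (i), Proposition 3 provides a forest with a multiple eigenvalue in $I$.

The other two examples use a corona and a tree. Choose the corona with an eigenvalue $z_0\in I$ and unit eigenvector $\phi$. Let $\Sigma$ be the sum of $\phi$ over its clique.

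The tree has a root with $m$ children, each of which has $d$ children of its own. Take its adjacency matrix and put $-1$ on the diagonal at the grandchildren. This matrix has an eigenvector constant on levels for every solution of

$$z=\frac mz+\frac d{z+1}. \tag{8}$$

For $\lambda\in I$, set $m=\lfloor-\lambda t\rfloor$ and $d=\lfloor(1+\lambda)t\rfloor$. As $t\to\infty$, the right side of (8) minus the left, divided by $t$, tends to $(z-\lambda)/(z(z+1))$. This changes sign at $\lambda$. So we can fix $m,d$ with a solution $z_1\in I$ and a corresponding unit eigenvector $\psi$.

*Kind (ii).* Take the corona, the tree, and two new sets $D$ and $R$ of $c$ vertices each. Turn the union of the corona's clique, the grandchildren and $D$ into one clique $Q$. Link every vertex of $R$ to all grandchildren and to all of $D$. The root has no neighbour in $Q$, and the vertices other than the root and $Q$ form an independent set.

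Extend $\phi$ by $-\Sigma/c$ on $R$ and by zero elsewhere. At each grandchild and each vertex of $D$, the contribution of $R$ cancels that of the corona's clique. The eigenvalue equation for $z_0$ thus holds except on $R$, where the error has norm $O(c^{-1/2})$.

Let $\Sigma'$ be the sum of $\psi$ over the grandchildren. Extend $\psi$ by $-\Sigma'/c$ on $D$ and by zero elsewhere. Its sum over $Q$ vanishes, so the clique acts on it as $-1$, and $R$ receives no contribution. The eigenvalue equation for $z_1$ holds except on $D$, where the error again has norm $O(c^{-1/2})$.

These two test vectors have disjoint supports. For large $c$, the graph therefore has two eigenvalues in $I$.

*Kind (iii).* Take the corona, two copies of the tree, and the set $R$. Turn the corona's clique and all grandchildren into one clique $Q$. Link both roots to all of $Q$, but not to each other. Link every vertex of $R$ to both roots and to all grandchildren. Then $Q$ and the roots form a clique with one edge removed, and the other vertices form an independent set.

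The same extension of $\phi$ is a test vector for $z_0$. The vector equal to $\psi$ on one tree, $-\psi$ on the other, and zero elsewhere has sum zero on the roots and on the grandchildren. It is therefore an exact eigenvector for $z_1$. The supports are disjoint, so for large $c$ there are again two eigenvalues in $I$. ∎
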